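\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{On the number of levels needed to estimate correlation\\ in an ordinal Gaussian sequence model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ standard Gaussian variables with a common correlation $a^*\in[a_1,a_2]\subset(0,1)$, all recorded on the same ordinal scale with $S$ levels. Weng and Feng showed that two levels do not allow consistent estimation of $a^*$, while three give an error of order $n^{-1/2}$ in probability. We show that in expected loss, no bounded number of levels gives the parametric rate when the correlation can be large. For squared error and $a_2>1/2$, the minimax risk under the best nonrandom thresholds, which may depend on $n$, is
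\[
n^{-\tanh^2(\lfloor (S-1)/2\rfloor h)},\qquad h=\artanh\sqrt{(1-a_2)/a_2},
\]
up to powers of $\log n$ and uniformly in $S$. The parametric rate is attained if and only if $S\ge h^{-1}\log\log n-O(1)$, and any diverging number of further levels recovers the minimax constant of the unthresholded data. In contrast, three levels suffice when $a_2<1/2$, and exactly five are needed when $a_2=1/2$. Apart from the necessity of five levels, which we prove for $1\le r\le2$, the results extend to every power loss of order $r\ge1$, with critical correlation $2/(r+2)$.
\end{abstract}

\noindent{\bf Key Words: common correlation; efficiency; minimax lower bound; ordinal data; phase transition; threshold design}

\section{Introduction}

Ordinal outcomes are often collected from units that are exposed to one common shock. Credit ratings are a standard example. The firms in a portfolio are graded on the same scale, and their grades move together with the economy \citep{GG05}. A scale that separates the units well in an ordinary year may put nearly all of them in one grade in an extreme year. In this paper we quantify the cost of such events for estimating the dependence, and we determine how many grades remove it.

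Let $X_1,\ldots,X_n$ be latent variables with unit variance and common correlation $a^*$. Given a set $\T\subset\R$ of $S-1$ thresholds, we observe
\begin{equation}\label{eq:obs}
A_i=\#\{\tau\in\T: X_i>\tau\},\qquad i=1,\ldots,n.
\end{equation}
\citet{WF} studied this problem in a class of one-factor models that includes the Gaussian one. For $S=2$ and a fixed threshold, they proved that the minimax risk stays bounded away from zero. For $S=3$, they constructed an estimator with $\hat a_n-a^*=O_p(n^{-1/2})$. Since $n^{-1/2}$ is also the rate available from the latent sequence, it may seem that levels beyond the third can improve only a constant. However, the negative result concerns expected loss, and the positive result concerns convergence in probability. This leaves the following question:
\begin{center}
\emph{How small can the expected loss be with $S$ levels, and for which $S$ is it of parametric order?}
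\end{center}

We answer it in the Gaussian model. Consider squared error, and let $a_2$ be the upper end of the parameter interval. The smallest number of levels that gives a minimax risk of order $n^{-1}$ is
\begin{equation}\label{eq:summary}
\begin{cases}
3 & \text{if } a_2<1/2,\\
5 & \text{if } a_2=1/2,\\
\dfrac{\log\log n}{\artanh\sqrt{(1-a_2)/a_2}}+O(1) & \text{if } a_2>1/2.
\end{cases}
\end{equation}
In the last regime we find the exact exponent of the risk for every $S$. The jump between two and three levels turns out to be the first of infinitely many, one at each odd value of $S$.

The closest earlier work is \citet{WF}, and our upper bounds apply their estimator to a pair of thresholds selected by the data. \citet{GG14} derive efficiency bounds for large panels with a common factor. Those bounds concern limit distributions, which do not register the rare events that govern the risk here. The choice of thresholds that maximizes the Fisher information of an independent normal sample is classical \citep{Kul}. More recent work treats one-bit estimation of a mean \citep{KD} or a covariance matrix \citep{DMR} from independent replicates. In particular, \citet{LSa,LSb} use cells of geometrically growing width to control tails, and the second of these papers finds the tradeoff between sample size and the number of intervals in a query. Their queries vary between observations, whereas we have one scale and a single dependent sequence. We know of no earlier risk bound for \eqref{eq:obs} that is sharp in $S$.

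Section \ref{sec:main} states the results, and Section \ref{sec:num} evaluates the exponents in a few cases. Section \ref{sec:disc} discusses what remains open. The theorems are proved in Section \ref{sec:proofs} and the propositions in the appendix.

\section{On the minimax risk of estimating correlation}\label{sec:main}

\subsection{Model formulation}

Except in Proposition \ref{prop:heavy}, the latent sequence is
\begin{equation}\label{eq:model}
X_i=\sqrt{1-a^*}\,Y_i+\sqrt{a^*}\,Y,\qquad Y,Y_1,\ldots,Y_n\overset{i.i.d.}{\sim}N(0,1).
\end{equation}
Fix $0<a_1<a_2<1$ and $r\ge1$. For $n\ge3$ and $S\ge2$, define
\[
R_n(\T)=\inf_T\sup_{a^*\in[a_1,a_2]}\E_{a^*}|T(A_1,\ldots,A_n)-a^*|^r,
\qquad R_n(S)=\inf_{|\T|\le S-1}R_n(\T),
\]
where $T$ ranges over all estimators. The thresholds are known, nonrandom and shared by all coordinates. In $R_n(S)$ they may depend on $n$, $a_1$, $a_2$ and $r$. The results are governed by
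\begin{equation}\label{eq:theta}
\theta=\sqrt{\frac{2(1-a_2)}{r a_2}},\qquad h=\artanh\theta\quad(\text{when }\theta<1).
\end{equation}
Note that $\theta<1$ if and only if $a_2>2/(r+2)$. The critical correlation is thus $1/2$ for squared error and $2/3$ for absolute error.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $a_1$, $a_2$ and $r$.

\subsection{Fixed thresholds}

We begin with a scale that does not change with $n$.

\begin{proposition}\label{prop:fixed}
Under model \eqref{eq:model}, suppose that $a_2\ge 2/(r+2)$. For every fixed finite set $\T$ with $|\T|\ge2$,
\[
R_n(\T)=n^{-(1-a_2)/a_2}\exp\{O(\sqrt{\log n})\},
\]
where the implied constant may depend on $\T$.
\end{proposition}

Above the critical correlation, the exponent $(1-a_2)/a_2$ is smaller than the parametric exponent $r/2$. The reason is that, with probability $n^{-(1-a_2)/a_2+o(1)}$, the common factor carries the whole sample beyond the last threshold. This probability tends to zero, so there is no conflict with the $O_p(n^{-1/2})$ bound of \citet{WF}. The effect is stronger when the factor has heavier tails.

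\begin{proposition}\label{prop:heavy}
In \eqref{eq:model}, let the $Y_i$ have any common distribution, and let $Y$ have a symmetric density $\gamma$ that is nonincreasing on $[0,\infty)$, all variables being independent. If $\pr(|Y_1|>q_n)\le 1/(2n)$, then
\[
R_n(S)\ge c\,\pr\{|Y|>(S-1)q_n/\sqrt{a_1}\}.
\]
\end{proposition}

For example, the third simulation setting of \citet{WF} has Laplace noise and a scaled $t_5$ factor. There $q_n=\log(2n)/\sqrt2$, and hence $R_n(S)\ge c(S\log n)^{-5}$. With a bounded number of levels, the minimax risk in that setting decays at most logarithmically.

\subsection{The best use of $S$ levels}

We return to the Gaussian model and let the thresholds depend on $n$. Spreading them out protects against large values of $Y$, but it opens gaps in which the sample can be lost. Our main result gives the optimal compromise.

\begin{theorem}\label{thm:main}
Under model \eqref{eq:model}, suppose that $a_2>2/(r+2)$. Put
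\[
k=\Big\lfloor\frac{S-1}{2}\Big\rfloor,\qquad D=\frac{r\log n}{2\cosh^2(kh)}.
\]
Then, for all $n\ge3$ and $S\ge2$,
\begin{equation}\label{eq:main}
c\,(1+D)^{-r-1/2}\,e^{D}\le n^{r/2}R_n(S)\le C\,(1+D)^{r+1/2}\,e^{D}.
\end{equation}
In particular, uniformly in $S$ and up to a factor $C(\log n)^{r+1/2}$ in either direction, $R_n(S)$ equals
\[
n^{-\frac r2\tanh^2(kh)}.
\]
\end{theorem}

The proof is given in Section \ref{sec:pf1}.

\begin{remark}
For $S=2$ the exponent is zero. For $S=3$ and $S=4$ it is $(1-a_2)/a_2$, the same as with two fixed thresholds. It increases strictly at every odd $S$, stays unchanged at every even $S$, and never reaches $r/2$. The exponent does not involve $a_1$, so knowing that $a^*$ lies in a short interval does not improve it.
\end{remark}

\begin{remark}
The hyperbolic functions have a simple explanation. Measure the common effect $x$ in units of the noise standard deviation at $a^*=a_2$. A single threshold cannot separate location from scale, so the relevant quantity is the distance $\rho$ from $x$ to the \emph{second} nearest threshold. As long as $\rho\le\sqrt{2\log n}$, the point $x$ contributes about $\exp\{r(\rho^2-\theta^2x^2)/4\}$ to $n^{r/2}R_n$. A level curve $\rho^2-\theta^2x^2=b^2$ is parametrized by $x=(b/\theta)\sinh y$ and $\rho=b\cosh y$, and then
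\begin{equation}\label{eq:hyp}
x\pm\rho=\frac{b\sinh(y\pm h)}{\sinh h}.
\end{equation}
Each pair of thresholds therefore serves an interval of length $2h$ in the coordinate $y$. With $k$ pairs we can serve $|y|\le kh$, which leads to $b\cosh(kh)=\sqrt{2\log n}$ and $D=rb^2/4$.
\end{remark}

\subsection{From three levels to $\log\log n$ levels}

The factors of $1+D$ in \eqref{eq:main} stay bounded when $D$ does. This lets us locate the transition to the parametric rate within a bounded number of levels.

\begin{theorem}\label{thm:window}
Under model \eqref{eq:model}, suppose that $a_2>2/(r+2)$. For integers $S_n\ge2$, let $\Delta_n=S_n-h^{-1}\log\log n$.
\begin{itemize}
\item[(i)] The sequence $n^{r/2}R_n(S_n)$ is bounded if and only if $\Delta_n$ is bounded below. If $\Delta_n\to-\infty$, then $\log\{n^{r/2}R_n(S_n)\}\asymp e^{h|\Delta_n|}$.
\item[(ii)] If $\Delta_n\to+\infty$, then
\[
n^{r/2}R_n(S_n)\to\kappa:=\{\sqrt2(1-a_1)\}^r\,\E|Y|^r.
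\]
The normalized minimax risk based on $X_1,\ldots,X_n$ has the same limit.
\end{itemize}
\end{theorem}

Thus the risk relative to the latent data passes from infinity to one across any diverging window around $h^{-1}\log\log n$. The next theorem treats the remaining values of $a_2$.

\begin{theorem}\label{thm:crit}
Under model \eqref{eq:model}, the following hold.
\begin{itemize}
\item[(i)] If $a_2<2/(r+2)$, then $R_n(\T)\asymp n^{-r/2}$ for every fixed set $\T$ of two thresholds, while $n^{r/2}R_n(2)\to\infty$.
\item[(ii)] If $a_2=2/(r+2)$, then $R_n(\{-2\tau,-\tau,\tau,2\tau\})\asymp n^{-r/2}$ for every fixed $\tau>0$.
\item[(iii)] If $a_2=2/(r+2)$ and $1\le r\le2$, then $n^{r/2}R_n(4)\to\infty$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:window} and \ref{thm:crit} are proved in Sections \ref{sec:pf2} and \ref{sec:pf3}. With $r=2$ they give \eqref{eq:summary}.

\section{Numerical illustration}\label{sec:num}

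Table \ref{tab} evaluates the formula of Theorem \ref{thm:main} for squared error. Three levels give the exponent $(1-a_2)/a_2$, and five give $4a_2(1-a_2)$. When $a_2=0.9$ we have $e^{2h}=2$, so the exponent is $\{(2^k-1)/(2^k+1)\}^2$. In that case the best mean squared error from trinary data is $n^{-1/9}$ up to logarithms, while $2\log_2\log n+O(1)$ levels give the order $n^{-1}$.

\begin{table}[htb]
\centering
\begin{tabular}{c|cccc|c}
$a_2$ & $S=3,4$ & $S=5,6$ & $S=7,8$ & $S=9,10$ & $1/h$\\ \hline
0.75 & 0.333 & 0.750 & 0.926 & 0.980 & 1.52\\
0.90 & 0.111 & 0.360 & 0.605 & 0.779 & 2.89\\
0.99 & 0.010 & 0.040 & 0.086 & 0.147 & 9.92
\end{tabular}
\caption{The exponent $\tanh^2(kh)$ of the minimax mean squared error, and the coefficient $1/h$ of $\log\log n$ in Theorem \ref{thm:window}. The parametric exponent is $1$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

Three levels are enough for a typical value of the common factor. In expected loss, a strongly correlated Gaussian sequence needs a scale that also works for atypical values. Our results say how to build one. Thresholds should come in close pairs whose distances from the origin grow by a factor of about $e^{2h}=(1+\theta)/(1-\theta)$. A slowly refined grid near the origin then gives full efficiency.

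Some questions remain. We have not found the exact power of $\log n$ for fixed $S$, and an even number of levels might improve that power. At the critical correlation, Theorem \ref{thm:crit} does not settle whether five levels are necessary for $r>2$. Outside the Gaussian model we have only the lower bound of Proposition \ref{prop:heavy}. It shows that for a factor with polynomial tails, the required number of levels can grow as a power of $n$.

\section{Technical details}\label{sec:proofs}

\subsection{Notations and preliminaries}\label{sec:prelim}

We write $a$ for $a^*$, and divide the $X_i$ and all thresholds by $\sqrt{1-a_2}$. The model becomes
\[
X_i=M+\sigma Y_i,\qquad M\sim N(0,v),\qquad \sigma=\sigma(a)=\sqrt{\frac{1-a}{1-a_2}}\ge1,\qquad v=v(a)=\frac{a}{1-a_2}.
\]
Since $v(a_1)\le v\le v(a_2)=2/(r\theta^2)$, the density $f_a$ of $M$ satisfies
\begin{equation}\label{eq:dens}
f_a(x)\le C\exp(-r\theta^2x^2/4),\qquad a\in[a_1,a_2],\ x\in\R.
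\end{equation}
Let $L=\sqrt{2\log n}$, and let $\hat F$ be the empirical distribution function of the $X_i$. Its values at the thresholds are functions of the data.

For the lower bounds we fix a point $t\in\R$, called the pivot, and condition on $U=(M-t)/\sigma$. This makes a threshold at $t$ uninformative. The density of $U$ is $\pi_a(u)=\sigma f_a(t+\sigma u)$. Given $U=u$, the $A_i$ are i.i.d., and
\[
X_i\le\tau\iff Y_i\le z_\tau:=\frac{\tau-t}{\sigma}-u.
\]
Let $J(a,u)$ be the Fisher information about $a$ in the conditional law of $A_1$. The first lemma is an averaged form of Le Cam's two-point method \citep[Chapter 2]{Tsy}, in which the distance between the two points depends on $u$.

\begin{lemma}\label{lem:bayes}
Let $0<\epsilon\le a_2-a_1$, $I=[a_2-\epsilon,a_2]$ and $\bar J(u)=\sup_{a\in I}J(a,u)$. Then
\[
R_n(\T)\ge c\int\inf_{a\in I}\pi_a(u)\,\min\big[\epsilon,\{n\bar J(u)\}^{-1/2}\big]^r\,du.
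\]
\end{lemma}

\begin{proof}
Fix an estimator $T$ and a value $u$. Put $\ell(a,u)=\E_a(|T-a|^r\mid U=u)$, and let $\eta$ be half the minimum in the integrand. The vector of square roots of the conditional cell probabilities has a derivative in $a$ of Euclidean norm $\sqrt{J(a,u)}/2$. If $a$ and $a+\eta$ lie in $I$, the Hellinger distance between the two laws of $A_1$ is therefore at most $1/(4\sqrt n)$. Squared Hellinger distance is subadditive over products, so the two conditional laws of the sample are within $1/4$ in Hellinger distance, and hence in total variation. It follows that
\[
\ell(a,u)+\ell(a+\eta,u)\ge\tfrac34(\eta/2)^r.
\]
Integrating over $a\in[a_2-\epsilon,a_2-\eta]$, an interval of length at least $\epsilon/2$, gives $\epsilon^{-1}\int_I\ell(a,u)\,da\ge c\eta^r$. The lemma follows because the maximal risk of $T$ is at least $\epsilon^{-1}\int_I\int\ell(a,u)\pi_a(u)\,du\,da$.
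\end{proof}

The next bound does not depend on the number of thresholds.

\begin{lemma}\label{lem:fisher}
Fix $a$ and $u$. Let $\chi:\R\to[0,1]$ be Lipschitz, with $\chi(z_\tau)=1$ for all $\tau\in\T\setminus\{t\}$. Then
\[
J(a,u)\le C\int\{\chi(z)^2+\chi'(z)^2\}\{1+(z+u)^2\}\phi(z)\,dz.
\]
\end{lemma}

\begin{proof}
Put $g(z)=(z+u)\chi(z)$. Since $z_t+u=0$, we have $g(z_\tau)=z_\tau+u$ for every $\tau\in\T$. Consequently
\[
\frac{\partial}{\partial a}\Phi(z_\tau)=\frac{(z_\tau+u)\phi(z_\tau)}{2(1-a)}=\frac{(g\phi)(z_\tau)}{2(1-a)}.
\]
The points $z_\tau$ divide the line into cells, and $g\phi$ vanishes at infinity. The probability of a cell $K$ thus has derivative $\{2(1-a)\}^{-1}\int_K(g'-zg)\phi$. The Cauchy--Schwarz inequality on each cell gives
\[
4(1-a)^2J(a,u)\le\int(g'-zg)^2\phi=\int(g'^2+g^2)\phi,
\]
where the equality is an integration by parts. Finally, $g'^2\le2\chi^2+2(z+u)^2\chi'^2$.
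\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $0\le\rho\le L$ and that $(x-\rho,x+\rho)$ contains at most one point of $\T$. With $w=1+|x|+\rho$,
\[
n^{r/2}R_n(\T)\ge c\,w^{-2r-1}\exp\{r(\rho^2-\theta^2x^2)/4\}.
\]
In particular, taking $x=\rho=0$ gives $R_n(\T)\ge cn^{-r/2}$ for every $\T$.
\end{lemma}

\begin{proof}
Let the pivot $t$ be the threshold in the interval, or $t=x$ if there is none. Take $\epsilon=(a_2-a_1)/w^2$ in Lemma \ref{lem:bayes}, and restrict the integral to $|u-(x-t)|\le1/w$. For these $u$ and for $a\in I$,
\[
|u|\le w,\qquad |\sigma-1|+|v-v(a_2)|\le C/w^2,\qquad |t+\sigma u-x|\le C/w.
\]
Hence $\pi_a(u)\ge c\exp(-r\theta^2x^2/4)$. Moreover, $z_\tau=(\tau-t-\sigma u)/\sigma$ satisfies $|z_\tau|\ge\rho-C_1/w$ for all $\tau\in\T\setminus\{t\}$, where $C_1$ is a constant. Apply Lemma \ref{lem:fisher} with
\[
\chi(z)=\min\big[1,\{w(|z|-\rho)+C_1+1\}_+\big].
\]
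This function is $w$-Lipschitz and vanishes for $|z|<\rho':=\{\rho-(C_1+1)/w\}_+$. Since $\rho'^2\ge\rho^2-C$, we obtain
\[
\bar J(u)\le Cw^2\int_{|z|\ge\rho'}(w^2+z^2)\phi(z)\,dz\le Cw^4e^{-\rho^2/2}.
\]
The assumption $\rho\le L$ means that $n^{-1/2}e^{\rho^2/4}\le1$. The minimum in Lemma \ref{lem:bayes} is therefore at least $cw^{-2}n^{-1/2}e^{\rho^2/4}$ on a set of values of $u$ of length $2/w$.
\end{proof}

We now define the estimator used in the upper bounds. Suppose that $\T$ contains the pairs $\{s,s+\delta\}$ for $s$ in a nonempty set $\mathcal S$, where $\delta>0$. Let $\hat s\in\mathcal S$ maximize $\min\{\hat F(s),1-\hat F(s+\delta)\}$. If the maximum is zero, set $\hat a=a_2$. Otherwise let $\hat a$ be the point of $[a_1,a_2]$ for which $1/\sigma(\hat a)$ is nearest to
\[
\delta^{-1}\big\{\Phi^{-1}(\hat F(\hat s+\delta))-\Phi^{-1}(\hat F(\hat s))\big\}.
\]
Apart from the clipping and the selection of the pair, this is the estimator of \citet[Theorem 2]{WF}.

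\begin{lemma}\label{lem:upper}
Let $d(x)=\min_{s\in\mathcal S}\max(|x-s|,|x-s-\delta|)$ and $\bar d(x)=\min\{d(x),L\}$. For all $x\in\R$ and $a\in[a_1,a_2]$,
\[
n^{r/2}\,\E_a(|\hat a-a|^r\mid M=x)\le C(1+\delta^{-r})\{1+\bar d(x)\}^{r/2}\exp\{r\bar d(x)^2/4\}.
\]
\end{lemma}

\begin{proof}
Condition on $M=x$, and write $F(y)=\Phi((y-x)/\sigma)$ and $d=d(x)$. Then
\begin{equation}\label{eq:p}
p:=\max_{s\in\mathcal S}\min\{F(s),1-F(s+\delta)\}=\Phi(-d/\sigma)\ge\Phi(-d)\ge\frac{c\,e^{-d^2/2}}{1+d}.
\end{equation}
Define
\[
W=\max\bigg\{\sup_{y:\,F(y)\ge p/4}\Big|\frac{\hat F(y)}{F(y)}-1\Big|,\ \sup_{y:\,1-F(y)\ge p/4}\Big|\frac{1-\hat F(y)}{1-F(y)}-1\Big|\bigg\}.
\]
The process $(1-\hat F)/(1-F)$ is a martingale in $y$, and $\hat F/F$ is a reverse martingale. Let $r'=\max(r,2)$ and $N\sim\mathrm{Bin}(n,p/4)$. When $np\ge1$, the inequalities of Doob and Rosenthal give
\[
\|W\|_{r'}\le C\,\|4N/(np)-1\|_{r'}\le C(np)^{-1/2}.
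\]

Suppose that $W\le1/2$. The selection criterion is at least $p/2$ at the pair attaining $p$. By monotonicity of $\hat F$, it is at most $3p/8$ at any pair with $F(s)<p/4$ or $1-F(s+\delta)<p/4$. Thus $F$ and $1-F$ are at least $p/4$ at both selected thresholds, and $|\hat F-F|\le W\min(F,1-F)$ there. Concavity of $\phi\circ\Phi^{-1}$ gives $\phi(\Phi^{-1}(q))\ge\sqrt{2/\pi}\min(q,1-q)$. By the mean value theorem, $|\Phi^{-1}(\hat F)-\Phi^{-1}(F)|\le\sqrt{2\pi}\,W$ at both selected thresholds. Since $\Phi^{-1}(F(\hat s+\delta))-\Phi^{-1}(F(\hat s))=\delta/\sigma$, we get $|\hat a-a|\le CW/\delta$.

If $W>1/2$, then $|\hat a-a|\le1\le2W$. The conditional risk is therefore at most $C(1+\delta^{-r})\min\{1,(np)^{-r/2}\}$. We conclude by \eqref{eq:p} when $d\le L$, and by $n^{r/2}=e^{rL^2/4}$ when $d>L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

Let $b=L/\cosh(kh)$, so that $D=rb^2/4$. Both bounds start from \eqref{eq:hyp} and then move the points by an amount of order $1/b$. This shift is what replaces powers of $\log n$ by powers of $1+D$.

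\paragraph{Lower bound.} If $b\le2$, the last assertion of Lemma \ref{lem:gap} suffices. Assume that $b>2$, and put $\delta=1/b$. For $j=0,\ldots,k$, let
\[
x_j=(b/\theta)\sinh\{(2j-k)h\},\qquad \rho_j=b\cosh\{(2j-k)h\}.
\]
Then $\rho_j^2-\theta^2x_j^2=b^2$ and $b\le\rho_j\le L$. By \eqref{eq:hyp}, $x_j+\rho_j=x_{j+1}-\rho_{j+1}$, so the $k+1$ intervals $(x_j-\rho_j,x_j+\rho_j)$ are disjoint. Apply the nondecreasing map $y\mapsto\sgn(y)(|y|-\delta)_+$ to all their endpoints. The resulting open intervals are again disjoint.

Let $|\T|\le S-1\le2k+1$. One of the $k+1$ new intervals contains at most one threshold. Call it $(x-\rho,x+\rho)$, and let $j$ be its index. We have $\rho_j-\delta\le\rho\le\rho_j$ and $|x-x_j|\le\delta$. Put $\xi=|x_j|/b$.

If $|x_j|\ge\rho_j+\delta$, the interval has been translated towards the origin. Then $\rho=\rho_j$ and $|x|=|x_j|-\delta$, so
\[
\rho^2-\theta^2x^2=b^2+\theta^2\delta(2|x_j|-\delta)\ge b^2+\theta^2\xi.
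\]
Otherwise $|x_j|<\rho_j+\delta\le b+\theta|x_j|+\delta$. As $\theta<1$, this gives $\xi\le C$ and $\rho_j\le Cb$, whence $\rho^2-\theta^2x^2\ge b^2-C$. In both cases,
\[
\rho^2-\theta^2x^2\ge b^2+\theta^2\xi-C,\qquad 1+|x|+\rho\le Cb(1+\xi).
\]
Lemma \ref{lem:gap} now yields
\[
n^{r/2}R_n(\T)\ge c\,b^{-2r-1}e^{D}\inf_{\xi\ge0}\frac{e^{r\theta^2\xi/4}}{(1+\xi)^{2r+1}}\ge c(1+D)^{-r-1/2}e^D.
\]

\paragraph{Upper bound.} If $k=0$, then $e^D=n^{r/2}$ and the bound follows from $R_n(S)\le1$. Let $k\ge1$, and put
\[
\beta=\max(b,1),\qquad \omega(x)=\sqrt{\beta^2+\theta^2x^2},\qquad e_j=\frac{\beta\sinh\{(2j-k-1)h\}}{\sinh h},\quad j=1,\ldots,k.
\]
We first note that
\begin{equation}\label{eq:cover}
\omega(x)\le L\quad\Longrightarrow\quad |x-e_j|\le\omega(x)\ \text{ for some } j.
\end{equation}
Indeed, write $x=(\beta/\theta)\sinh y$, so that $\omega(x)=\beta\cosh y$. Since $L\le\beta\cosh(kh)$, we have $|y|\le kh$. Some point $(2j-k-1)h$ then lies in $[y-h,y+h]$, and \eqref{eq:hyp} with $\beta$ in place of $b$ gives \eqref{eq:cover}.

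Set $\delta=1/\beta$, $\lambda=3/\theta$ and $s_j=e_j+\lambda\delta\sgn(e_j)$. We use the thresholds $s_j$ and $s_j+\delta$ for $j=1,\ldots,k$, of which there are at most $2k\le S-1$. By \eqref{eq:cover}, the function $\bar d$ of Lemma \ref{lem:upper} satisfies
\begin{equation}\label{eq:near}
\bar d(x)\le\omega(x)+(\lambda+1)\delta\qquad\text{for all }x.
\end{equation}
We claim that, for a sufficiently large constant $C_2$,
\begin{equation}\label{eq:far}
\bar d(x)\le\omega(x)-\delta\qquad\text{when }|x|\ge C_2\beta.
\end{equation}
Let $x'=x-\lambda\delta\sgn(x)$. Because $\theta<1$ and $\delta\le\beta$, we can choose $C_2$ so that $x'$ has the sign of $x$, $|x'|>\omega(x')$ and $\theta|x'|\ge\beta$. The last condition gives $|\omega'|\ge\theta/\sqrt2$ between $x'$ and $x$, so $\omega(x')\le\omega(x)-2\delta$. If $\omega(x')>L$, then \eqref{eq:far} follows from $\bar d\le L$. Otherwise \eqref{eq:cover} provides a point $e_j$ with $|x'-e_j|\le\omega(x')<|x'|$. This point has the sign of $x$, so $x-s_j=x'-e_j$. Hence $d(x)\le\omega(x')+\delta$, which proves \eqref{eq:far}.

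We use \eqref{eq:near} for $|x|<C_2\beta$. For the other $x$ we use \eqref{eq:far} together with $(\omega-\delta)^2\le\omega^2-\delta\omega$. This gives, for all $x$,
\[
\bar d(x)^2-\theta^2x^2\le\beta^2+C-\theta|x|/\beta,\qquad 1+\bar d(x)\le C(\beta+|x|).
\]
By Lemma \ref{lem:upper} and \eqref{eq:dens},
\begin{equation}\label{eq:dom}
n^{r/2}\,\E_a(|\hat a-a|^r\mid M=x)f_a(x)\le C\beta^re^{r\beta^2/4}(\beta+|x|)^{r/2}e^{-r\theta|x|/(4\beta)}.
\end{equation}
The integral of the right side is $C\beta^{3r/2+1}e^{r\beta^2/4}$. Since $\beta^2\le1+4D/r$, the proof is complete. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:window}}\label{sec:pf2}

We have $\cosh^2(kh)\asymp e^{hS}$ uniformly in $S$, so $D\asymp e^{-h\Delta_n}$. Part (i) follows from \eqref{eq:main}.

For Part (ii), it suffices to bound the risk based on the $X_i$ from below and $R_n(S_n)$ from above, since the former is at most the latter. In the original units, an orthogonal transformation turns the latent sequence into $n-1$ independent $N(0,1-a)$ variables and one independent $N(0,1+(n-1)a)$ variable. Under perturbations of $a$ of order $n^{-1/2}$, the last variable contributes $o_p(1)$ to the log-likelihood ratio. The model is thus locally asymptotically normal at each $a\in(a_1,a_2)$, with information $i(a)=1/\{2(1-a)^2\}$. For such a model, the local asymptotic minimax theorem \citep{Haj} states that the lower limit of the normalized minimax risk over any neighborhood of $a$ is at least $i(a)^{-r/2}\E|Y|^r$. Letting $a\downarrow a_1$ gives the lower bound $\kappa$.

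We return to the units of Section \ref{sec:prelim}. Let $k_n$ be the smallest integer $k\ge1$ with $\cosh(kh)\ge L$, so that $2k_n=h^{-1}\log\log n+O(1)$. The construction of Section \ref{sec:pf1} with $k=k_n$ has $\beta=1$. By \eqref{eq:dom}, its estimator satisfies
\begin{equation}\label{eq:H}
n^{r/2}\,\E_a(|\hat a-a|^r\mid M=x)f_a(x)\le H(x)
\end{equation}
for an integrable function $H$ that does not depend on $n$ or $a$. Fix positive integers $K$ and $m\ge K+1$, and add the thresholds $j/m$ for integers $|j|\le m^2$. As $\Delta_n\to\infty$, the total number of levels is at most $S_n$ for large $n$.

We next build an estimator that is nearly efficient when $(M,\sigma)$ lies in the rectangle $\Omega=[-K-2,K+2]\times[1,\sigma(a_1)]$. Let $Q(y)$ be $\lceil my\rceil/m$ clipped to $[-m,m]$. Each $Q(X_i)$ is a function of $A_i$. With $Q_1=Q(x+\sigma Y_1)$, define
\[
V(x,\sigma)=\var(Q_1),\qquad B(x,\sigma)=V(x,\sigma)-\sigma^2,\qquad \Gamma(x,\sigma)=\var\{(Q_1-\E Q_1)^2\}.
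\]
As $m\to\infty$, we have $Q(y)\to y$ with $|Q(y)|\le|y|+1$. Differentiating the normal density under the integral and using dominated convergence, we obtain
\begin{equation}\label{eq:grid}
\sup_\Omega\|\nabla B\|\to0,\qquad \sup_\Omega|\Gamma-2\sigma^4|\to0\qquad(m\to\infty).
\end{equation}

Let $(\tilde x,\tilde\sigma)\in\Omega$ minimize the distance from $(\Phi(-\tilde x/\tilde\sigma),\Phi((1-\tilde x)/\tilde\sigma))$ to $(\hat F(0),\hat F(1))$. On $\Omega$, these two probabilities stay in a compact subset of $(0,1)$, and applying $\Phi^{-1}$ shows that they determine the parameters in a Lipschitz manner. Hence, given $M=x$ with $(x,\sigma)\in\Omega$, the $L^r$ error of $(\tilde x,\tilde\sigma)$ is at most $C_Kn^{-1/2}$, where $C_K$ does not depend on $m$.

Let $\hat V$ be the empirical variance of the $Q(X_i)$. Let $\tilde a$ be the number $1-(1-a_2)\{\hat V-B(\tilde x,\tilde\sigma)\}$ clipped to $[a_1,a_2]$. Then
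\[
|\tilde a-a|\le(1-a_2)\big\{|\hat V-V(x,\sigma)|+|B(\tilde x,\tilde\sigma)-B(x,\sigma)|\big\}.
\]
For fixed $m$ and given $M=x$, the difference $\hat V-V$ is an average of bounded, centered i.i.d.\ variables with variance $\Gamma$, plus a term of order $n^{-1}$ in $L^r$. The central limit theorem applies along every convergent sequence in $\Omega$, and Hoeffding's inequality gives uniform integrability. Therefore $\sqrt n\,\|\hat V-V\|_r\to\Gamma^{1/2}\|Y\|_r$ uniformly on $\Omega$, and
\[
\limsup_{n\to\infty}\,\sup_\Omega\, n^{r/2}\E_a(|\tilde a-a|^r\mid M=x)\le\kappa_{K,m}:=(1-a_2)^r\Big(\|Y\|_r\sup_\Omega\Gamma^{1/2}+C_K\sup_\Omega\|\nabla B\|\Big)^r.
\]
By \eqref{eq:grid}, $\kappa_{K,m}\to\kappa$ as $m\to\infty$.

Finally, use $\tilde a$ on the event $\{\hat F(-K-1)<1/2<\hat F(K+1)\}$, and use $\hat a$ otherwise. By Hoeffding's inequality, the conditional probability of using $\hat a$ when $|M|\le K$, or $\tilde a$ when $|M|>K+2$, is at most $2e^{-cn}$. For $K<|M|\le K+2$ we bound the loss by the sum of the two losses. Together with \eqref{eq:H}, this gives
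\[
\limsup_{n\to\infty}n^{r/2}R_n(S_n)\le\kappa_{K,m}+\int_{|x|>K}H(x)\,dx.
\]
Let $m\to\infty$ and then $K\to\infty$. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:crit}}\label{sec:pf3}

The lower bounds of order $n^{-r/2}$ come from Lemma \ref{lem:gap}. The same lemma with $x=0$ and $\rho=L$ gives $R_n(2)\ge c(\log n)^{-r-1/2}$, so $n^{r/2}R_n(2)\to\infty$. For the upper bounds, by Lemma \ref{lem:upper} and \eqref{eq:dens}, it is enough that
\[
\int\{1+d(x)\}^{r/2}\exp\big[r\{d(x)^2-\theta^2x^2\}/4\big]\,dx<\infty.
\]
In Part (i), this holds because $\theta>1$ and $d(x)\le|x|+O(1)$. In Part (ii), we have $\theta=1$ and use the pairs $\{-2\tau,-\tau\}$ and $\{\tau,2\tau\}$, with $\tau$ rescaled as in Section \ref{sec:prelim}. Then $d(x)=|x|-\tau$ for $|x|\ge2\tau$, and the integrand decays exponentially.

For Part (iii), suppose that $n^{r/2}R_n(\T_n)$ is bounded along a subsequence, with $|\T_n|\le3$. Adding thresholds does not increase the risk, so we may write $\T_n=\{\tau_{n,1}<\tau_{n,2}<\tau_{n,3}\}$. Passing to a further subsequence, we may assume that $\tau_{n,j}\to t_j\in[-\infty,\infty]$. By symmetry of the model, we may also assume that $t_2\le0$. Choose the pivot to be $\tau_{n,3}$ if $t_3$ is finite, and $0$ otherwise. Let $t_0\in\R$ be the limit of the pivots. Every threshold not chosen as the pivot has its limit in $[-\infty,0]\cup\{+\infty\}$.

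Take $\epsilon=n^{-1/4}$ in Lemma \ref{lem:bayes}. Fix $x\ge2$ and put $u=x-t_0$. Uniformly over $a\in I$,
\[
\pi_a(u)\to f_{a_2}(x)=ce^{-rx^2/4},\qquad z_{\tau_{n,j}}\to t_j-x.
\]
Let $\chi$ equal $1$ on $(-\infty,-x+1/x]\cup[2x+1,\infty)$ and $0$ on $[-x+2/x,2x]$, and let it be linear in between. For all large $n$, Lemma \ref{lem:fisher} applies with this $\chi$ for every $a\in I$. Thus
\[
\limsup_n\bar J(u)\le Cx^2\int_{-\infty}^{-x+2/x}\{1+(z+u)^2\}\phi(z)\,dz+C\int_{2x}^\infty\{1+(z+u)^2\}\phi(z)\,dz.
\]
From here on, constants may depend on $t_0$. With $z=-x-y$, the first integral is at most
\[
\phi(x)\int_{-2/x}^\infty\{1+(t_0+y)^2\}e^{-xy}\,dy\le C\phi(x)/x.
\]
The second is at most $Cx^2e^{-2x^2}$. Hence $\limsup_n\bar J(u)\le Cxe^{-x^2/2}$. Since $\epsilon\sqrt n\to\infty$, Lemma \ref{lem:bayes} and Fatou's lemma give
\[
\liminf_n n^{r/2}R_n(\T_n)\ge c\int_2^\infty e^{-rx^2/4}\big(xe^{-x^2/2}\big)^{-r/2}dx=c\int_2^\infty x^{-r/2}\,dx.
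\]
The last integral is infinite for $r\le2$, a contradiction. \hfill$\qed$

\appendix

\section{Proof of Proposition \ref{prop:fixed}}

We use the units of Section \ref{sec:prelim}, and constants may depend on $\T$. Choose $K$ with $\T\subset[-K,K]$, and note that $e^{-r\theta^2L^2/4}=n^{-(1-a_2)/a_2}$. Lemma \ref{lem:gap} with $x=K+L$ and $\rho=L$ gives $R_n(\T)\ge n^{-(1-a_2)/a_2}e^{-CL}$.

For the upper bound, apply Lemma \ref{lem:upper} to one pair of thresholds. Then $\bar d(x)\le\min(|x|+K,L)$, so $x^2\ge\bar d(x)^2-2KL$. As $\theta\le1$, it follows that
\[
\bar d(x)^2-\theta^2x^2\le(1-\theta^2)L^2+2KL.
\]
We use this bound for $|x|\le L$. For $|x|>L$ we use $\bar d\le L$ and $\int_L^\infty e^{-r\theta^2x^2/4}dx\le Ce^{-r\theta^2L^2/4}$. Integrating the conditional risk against \eqref{eq:dens} gives
\[
n^{r/2}R_n(\T)\le\exp\{r(1-\theta^2)L^2/4+CL\},
\]
which is the required bound. \hfill$\qed$

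\section{Proof of Proposition \ref{prop:heavy}}

We use the original units. Let $\mathcal F$ be the set of points at distance more than $q_n$ from every threshold. If $\sqrt a\,Y\in\mathcal F$ and $\max_i|Y_i|\le q_n$, then all the $X_i$ lie in the same cell as $\sqrt a\,Y$. The event $\max_i|Y_i|\le q_n$ is independent of $Y$ and has probability at least $1/2$. For $a\in\{a_1,a_2\}$, the density of $\sqrt a\,Y$ at $x$ is at least $\gamma(x/\sqrt{a_1})$. Under both parameters, the probability that the whole sample lies in a given cell $K$ is therefore at least $\frac12\int_{K\cap\mathcal F}\gamma(x/\sqrt{a_1})\,dx$. Summing over cells,
\[
\sum_A\min\{\pr_{a_1}(A),\pr_{a_2}(A)\}\ge\frac12\int_{\mathcal F}\gamma(x/\sqrt{a_1})\,dx\ge\frac{\sqrt{a_1}}2\,\pr\{|Y|>(S-1)q_n/\sqrt{a_1}\},
\]
where $A$ ranges over all possible samples. The second inequality holds because the complement of $\mathcal F$ has length at most $2(S-1)q_n$, and $\gamma$ is symmetric and nonincreasing on $[0,\infty)$. For any estimator, the sum of the risks at $a_1$ and $a_2$ is at least $\{(a_2-a_1)/2\}^r$ times the left side. \hfill$\qed$

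\end{document}
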